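\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\bLP}{\beta_{\mathrm{LP}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Fr}{Fr}

\title{Single-Node Repair of MDS Array Codes over Small Fields\\ via Drinfeld Modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
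\maketitle

\begin{abstract}
Zhang, Li and Hu gave a linear-programming lower bound on the least bandwidth with which one prescribed failure pattern of an $(n,k,\ell)$ MDS array code over $\Fq$ can be repaired linearly. For one failed node and $n-1$ helpers, we determine this minimum up to an absolute constant factor, for all $q$, $\ell$ and $r=n-k$ with $n\le q^\ell$. The optimal download per helper lies between the known bound $\max\{1,\ell/r,\log_q(n/r)\}$ and $\max\{\ell/r+4,\,4\log_q(n/r)+17\}$. In the same range, a single code repairs every one of its nodes within a factor $O(\log\log n)$ of this value. The main step uses rank-one Drinfeld modules to place algebraic geometry codes over a small alphabet inside MDS codes.

For $h\le k$ prescribed failures and $d>k$ helpers, we find the exact minimum when $q\ge n$. For two failures and three parities, we prove a lower bound that, for fixed $q$ and suitable exponential lengths, exceeds the linear-programming bound by a constant factor.
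\end{abstract}

\section{Introduction}

An $(n,k,\ell)$ MDS array code over $\Fq$ spreads a file over $n$ nodes, with $\ell$ symbols on each, so that any $k$ nodes suffice to read it. When a node is lost, the surviving nodes send linear combinations of their symbols to a replacement. The number of symbols sent is the repair bandwidth.

Let $r=n-k$. By the cut-set bound~\cite{DGW}, the $n-1$ helpers must send at least $\ell/r$ symbols each on average. For fixed $r\ge2$, equality at all nodes requires a sub-packetization $\ell$ that is exponential in $k$~\cite{AG}. Piggybacking~\cite{RSR} saves bandwidth with much smaller $\ell$, and over large fields $\ell=r$ already suffices to come within a factor two of the cut-set bound~\cite{RTGE}. Open Problem~9 of the survey~\cite{RBS} asks how bandwidth, sub-packetization and field size constrain one another in general.

Small fields impose a cost of their own. Guruswami and Wootters~\cite{GW} showed that scalar MDS codes need about $\log_q(n/r)$ symbols per helper. Their trace scheme and its extension by Dau and Milenkovic~\cite{DM} attain this for certain full-length Reed--Solomon codes, and Berman et al.~\cite{BBDST} treat Reed--Solomon codes evaluated on subspaces. Liu and Wu~\cite{LW} and Wu~\cite{Wu} proved counting bounds for array codes and attained them for certain lengths close to $q^\ell$. The case $r=\ell=2$ is studied in~\cite{ZLH0,Wu2}.

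Zhang, Li and Hu~\cite{ZLH} brought the general lower bounds into one framework. Their object is the \emph{local} minimum $\beta(n,k,\ell,\Fq,h,d)$, the least bandwidth of a linear repair of one set of $h$ nodes from $d$ helpers, over all MDS array codes. They attach two mixed-alphabet codes to a repair scheme and apply Delsarte's linear program to both. Their main theorem is the resulting bound $\beta\ge\bLP$.

That theorem leaves open how far $\beta$ can be from $\bLP$. The question is hardest when $q$ is small and $r$ is large. Take binary codes of rate $0.9$ with $\ell=n$. The closed-form lower bounds ask for $\Theta(1)$ bits per helper. A scheme that works over a field with at least $n$ elements needs $\log_2n$ bits from each active helper. Algebraic geometry codes can be repaired with $O(1)$ bits per helper~\cite{JLX}, but they are not MDS. We show that $O(1)$ bits is the right answer for MDS codes too.

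\subsection{Our contributions}

All codes and repair schemes in this paper are $\Fq$-linear.

\paragraph{Result 1: the local tradeoff for one failure.}
For every prime power $q$ and all $1\le r<n\le q^\ell$,
\[
\max\Bigl\{1,\frac{\ell}{r},\log_q\frac nr\Bigr\}
\;\le\;\frac{\beta(n,n-r,\ell,\Fq,1,n-1)}{n-1}\;\le\;
\max\Bigl\{\frac{\ell}{r}+4,\;4\log_q\frac nr+17\Bigr\}
\]
(Theorem~\ref{thm:local}). The left inequality is known, and the right one is our main result. The two sides differ by a factor of at most $21$. They differ by at most four symbols once $\ell/r\ge4\log_q(n/r)+13$. No divisibility condition is needed.

\paragraph{Result 2: one code for all nodes.}
In the same range there is an MDS array code in which every node can be repaired with bandwidth
\[
O\Bigl(n\Bigl(\frac{\ell}{r}+\Bigl\lceil\log_q\frac nr\Bigr\rceil\log\log n\Bigr)\Bigr),
\]
with an absolute implied constant (Theorem~\ref{thm:global}). For linear single-node repair with $k\ge n/2$ and $n\le q^\ell$, this answers the question of~\cite{RBS} up to a factor $O(\log\log n)$. It bounds the gap between local and global repair, raised in~\cite{ZLH}, by the same factor.

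\paragraph{Result 3: several failures.}
Let $h\le k<d\le n-h$ and $r=h+d-k$. If $q\ge n$, an elementary argument gives the exact value
$\beta=\max\{d,\,h\ell+(d-r)\lceil h\ell/r\rceil\}$.
Theorem~\ref{thm:exact} also covers some smaller fields. In contrast, $\bLP$ is not asymptotically exact over a fixed field. For $h=2$, $r=3$ and suitable $d$ exponential in $\ell$, we prove $\beta\ge d(\ell-1-o(1))$, while $\bLP\le(1-c_q)d\ell$ with $c_q>0$ (Theorem~\ref{thm:gap}). Kurz~\cite{Kurz} found a one-bit gap between this linear program and the repair bandwidth of particular codes. Our gap concerns the minimum over all codes.

\subsection{Technical overview}

A repair scheme is a space of parity checks whose projection to each helper is small. The lower bounds of~\cite{ZLH} view this space as a code over small alphabets. We go the other way and build an MDS code around a good small-alphabet code.

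Piggybacking reduces the task to finding a \emph{host}. This is a scalar MDS code over a field of degree $m\le\ell$ that contains a small-alphabet subcode of dimension $\ell$. Reed--Solomon codes serve when $\ell$ is close to $\log_qn$, or when each helper may send $\log_qn$ symbols.

For the remaining range we start from a curve with many rational points. A rank-one Drinfeld module turns its functions into linearized polynomials and its rational points into common eigenvectors. The algebraic geometry code then becomes a subcode of a linearized Reed--Solomon code~\cite{MP}, which is MDS. The degree of the field of definition is the degree of a function with a single zero and a single pole. The Garcia--Stichtenoth tower has such functions. A Kummer cover of the tower increases the length while keeping this degree, which gives hosts at all the scales we need.

To repair all nodes, we stack layers so that each one stores piggybacks for the next. The ratio of $r$ to the layer size falls doubly exponentially, which accounts for the factor $\log\log n$.

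The passage from functions to linearized polynomials is due to Drinfeld~\cite{Dri}; see~\cite[Chapter~6]{Goss}. Drinfeld modules have been used to build rank-metric codes~\cite{BDM,GMP}. The new step here is their use to complete algebraic geometry codes to MDS codes over fields of controlled size.

\subsection{Organization}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:host} introduces hosts, and Section~\ref{sec:drinfeld} constructs them from curves. Section~\ref{sec:single} proves Results~1 and~2, and Section~\ref{sec:multi} proves Result~3. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:pre}

An $(n,k,\ell)$ MDS array code is an $\Fq$-subspace $\cC\subseteq(\Fq^\ell)^n$ that projects bijectively onto any $k$ nodes. Its parity checks form the dual $\cC^\perp$, and a nonzero check involves at least $k+1$ nodes. For a subspace $\cB\subseteq\cC^\perp$, let $\cB_j$ be its projection to node $j$. By sending $\dim\cB_j$ symbols, node $j$ supplies its term in every check of $\cB$. Dimensions are over $\Fq$ unless stated otherwise.

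Let $\cH$ and $\cD$ be disjoint sets of $h$ failed nodes and $d$ helpers, and put $r=h+d-k$. A \emph{repair scheme} is a subspace $\cB\subseteq\cC^\perp$, supported on $\cH\cup\cD$, that projects bijectively onto $(\Fq^\ell)^{\cH}$. Equivalently, it is an identity $C_{\cH}=\sum_{j\in\cD}R_jC_j$ valid on $\cC$. Its bandwidth is $\sum_{j\in\cD}b_j$, where $b_j=\dim\cB_j=\operatorname{rank}R_j$. As in~\cite{ZLH}, $\beta(n,k,\ell,\Fq,h,d)$ is the least bandwidth over all $\cC,\cH,\cD$ and all schemes with every $b_j\ge1$.

We recall two known bounds~\cite{DGW,GW,Wu,ZLH}.

\begin{lemma}[Lower bounds]\label{lem:lower}
Let $h\le k$. Every repair scheme, including one with some $b_j=0$, has bandwidth at least $h\ell+(d-r)\lceil h\ell/r\rceil\ge dh\ell/r$. If $h=1$ and $n=d+1\le q^\ell$, its bandwidth is also at least $d\log_q(n/r)$.
\end{lemma}

\begin{proof}
A nonzero word of $\cB$ vanishes at no more than $r-1$ helpers. Hence the $r$ smallest $b_j$ sum to at least $h\ell$, and each of the others is at least $\lceil h\ell/r\rceil$. For $h=1$, counting zero entries gives $\sum_j(q^{\ell-b_j}-1)\le(r-1)(q^\ell-1)$. Thus $\sum_jq^{-b_j}\le r-1+k/n=rd/n$, and convexity finishes the proof.
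\end{proof}

\paragraph{Scalar codes.}
Let $\cG$ be an $[n,n-k]$ MDS code over $K=\F_{q^m}$. Its dual is an $(n,k,m)$ MDS array code. The parity checks of that array code are the maps $x\mapsto\langle v,x\rangle=\sum_j\Tr_{K/\Fq}(v_jx_j)$ with $v\in\cG$, and we identify them with the words of $\cG$. Reed--Solomon codes give $(n,k,m)$ MDS array codes whenever $q^m\ge n$.

\paragraph{Piggybacking~\cite{RSR}.}
Let $\cC_i$ be an $(n,k,m_i)$ MDS array code for $0\le i\le t$. Consider the tuples $(x^{(0)},\dots,x^{(t)})$ such that $x^{(t)}\in\cC_t$ and, for $i<t$, the syndrome of $x^{(i)}$ with respect to $\cC_i$ is a prescribed linear function of $x^{(i+1)}$. They form an $(n,k,\sum_im_i)$ MDS array code. Indeed, arbitrary contents of $k$ nodes extend uniquely to $x^{(t)}$, then to $x^{(t-1)}$, and so on.

\paragraph{Notation for one failure.}
In Sections~\ref{sec:host}--\ref{sec:single} we have $h=1$, $d=n-1$ and $1\le r=n-k<n$. We abbreviate the local minimum to $\beta$ and put
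\begin{equation}\label{eq:sl}
s=\lceil\log_qn\rceil,\qquad\lambda=\lceil\log_q(n/r)\rceil\ge1,\qquad\text{so that}\quad q^s<qn\le q^{\lambda+1}r.
\end{equation}

\section{Reduction to Hosts}\label{sec:host}

\subsection{From a host to a repair scheme}

\begin{definition}[Host]
An \emph{$(m,c,b)$-host} consists of an $[n,r]$ MDS code $\cG$ over $K=\F_{q^m}$, with coordinates $0,\dots,n-1$ and containing the all-one word, and an $\Fq$-subspace $\cB\subseteq\cG$ such that
\[
\dim\cB\ge c,\qquad\cB_0=K,\qquad\dim\cB_j\le b\quad(j\ne0).
\]
We call $b$ the \emph{width} of the host.
\end{definition}

\begin{lemma}[Lifting]\label{lem:lift}
Suppose that an $(m,c,b)$-host exists. If $\ell=m$ or $m+s\le\ell\le c$, then $\beta\le(n-1)(b+1)$.
\end{lemma}

\begin{proof}
Adjoin the all-one word to $\cB$. Then pass to a subspace of dimension $\ell$ that contains this word and still has $\cB_0=K$. Now $1\le\dim\cB_j\le b+1$ for $j\ne0$. If $\ell=m$, this is a repair scheme for node $0$ of $\cG^\perp$.

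Otherwise $Z=\{v\in\cB:v_0=0\}$ has dimension $\ell-m\ge s$. Choose $\Fq$-linear functionals $\pi_z$ on $\cG$, depending linearly on $z\in\Fq^{\ell-m}$, such that $z\mapsto\pi_z|_Z$ is injective. Take the pairs $(x,y)$ in which $y$ lies in a fixed $(n,k,\ell-m)$ MDS array code and $x\in K^n$ satisfies
\[
\langle v,x\rangle-\pi_{y_0}(v)=0\qquad(v\in\cG).
\]
By piggybacking, these pairs form an $(n,k,\ell)$ MDS array code.

Use the displayed checks with $v\in\cB$. Their projection to a helper $j$ has dimension $\dim\cB_j$. Their term at node $0$ is $\Tr(v_0x_0)-\pi_{y_0}(v)$. If this vanishes for all $v\in\cB$, then taking $v\in Z$ gives $y_0=0$, and $\cB_0=K$ gives $x_0=0$. So these checks repair node $0$.
\end{proof}

\subsection{Reed--Solomon hosts}

Part~(a) below uses the subspace polynomials of~\cite{GW,DM}. Part~(b) is a variant of the probabilistic scheme of~\cite{BBDST}.

\begin{lemma}[Reed--Solomon hosts]\label{lem:rs}\leavevmode
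\begin{enumerate}
\item[(a)] Let $m\ge s$, $1\le b\le m$ and $\kappa\ge1$ be integers with $\kappa q^{m-b}\le r$. Then an $(m,\kappa m,b)$-host exists. In particular, an $(m,rm,m)$-host exists.
\item[(b)] If $s\le m<2s$, then an $(m,m,4\lambda+4)$-host exists. In its code $\cG$, every coordinate can take the role of coordinate $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cG$ consist of the evaluations of polynomials of degree less than $r$ at distinct points $\alpha_0=0,\alpha_1,\dots,\alpha_{n-1}$ of $K=\F_{q^m}$.

(a) Let $\psi=\prod_{\alpha\in V}(X-\alpha)$ for a subspace $V\subseteq K$ of dimension $m-b$. This polynomial is $\Fq$-linear, $\dim\psi(K)=b$, and $\psi'(0)\ne0$. The polynomials $\psi(Xf(X))/X$ with $\deg f<\kappa$ have degree less than $r$ and form a space of dimension $\kappa m$. Their value at $0$ is $\psi'(0)f(0)$, and their value at $\alpha_j\ne0$ lies in $\psi(K)/\alpha_j$.

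(b) Take all $\alpha_j$ in a subspace $U$ with basis $u_1,\dots,u_s$. Put $t=\lfloor\log_qr\rfloor$ and $b=4(s-t)$. Then $1\le s-t\le\lambda+1$, so $b\le4\lambda+4$. If $t+1<s/2$, then $m<2s<b$ and the constant polynomials suffice. So assume $t+1\ge s/2$, which gives $b(t+1)\ge m(s-t)$.

Let $B\subseteq K$ be spanned by $b$ independent uniformly random elements. We claim that, with positive probability, the map
\[
K^t\to(K/B)^s,\qquad(f_1,\dots,f_t)\mapsto\Bigl(\sum_{i=1}^tf_iu_\nu^{q^i}+B\Bigr)_{\nu=1}^s,
\]
is onto. If it is not, some nonzero $y\in K^s$ has all its entries trace-orthogonal to $B$ and satisfies $\sum_\nu y_\nu u_\nu^{q^i}=0$ for $1\le i\le t$. By the Moore determinant, these equations have $q^{m(s-t)}$ solutions. The entries of a nonzero solution span a space of dimension at least $t+1$. Otherwise, expanding them in a basis $z_1,\dots,z_{t'}$ with $t'\le t$ would give $\sum_\mu z_\mu\tilde u_\mu^{q^i}=0$ for $1\le i\le t$ with independent $\tilde u_\mu\in U$, contrary to the Moore determinant. The failure probability is therefore less than $q^{m(s-t)-b(t+1)}\le1$.

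Fix a good $B$. Every $f_0\in K$ then extends to a polynomial $f=\sum_{i=0}^tf_iX^{q^i}$ with $f(U)\subseteq B$. The polynomials $f(X)/X$ obtained in this way form the required space. For coordinate $j$, use $f(X-\alpha_j)/(X-\alpha_j)$.
\end{proof}

\section{Algebraic Geometry Codes inside MDS Codes}\label{sec:drinfeld}

We use standard facts on function fields from~\cite{Sti}.

\subsection{A rank-one Drinfeld module}

Let $K/K_1$ be an extension of finite fields of degree $e$. Let $K\{\tau\}$ be the ring of polynomials $\sum_ic_i\tau^i$ over $K$ with the rule $\tau c=c^{|K_1|}\tau$. It acts $K_1$-linearly on the algebraic closure $\overline K$ by $\tau(x)=x^{|K_1|}$. A nonzero element of degree $i$ has a kernel of $K_1$-dimension at most $i$.

The next lemma is a case of Drinfeld's construction~\cite{Dri}. We include the proof because the field of definition matters to us.

\begin{lemma}[Functions as linearized polynomials]\label{lem:drinfeld}
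Let $F$ be a function field with full constant field $K_1$. Let $P\ne P'$ be rational places, and let $S\in F$ have divisor $e(P'-P)$. Let $A$ be the ring of functions with no pole outside $P$. There is an injective $K_1$-algebra homomorphism $f\mapsto\phi_f$ from $A$ to $K\{\tau\}$ such that:
\begin{enumerate}
\item[(a)] $\deg\phi_f$ is the pole order of $f$ at $P$, and $\phi_S=\tau^e$;
\item[(b)] if $f'\ne0$ and $\phi_f\in K\{\tau\}\phi_{f'}$, then $f\in f'A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Fr$ be the automorphism of $F\overline K$ that fixes $F$ and raises constants to the power $|K_1|$. By Lang's theorem~\cite{Lang}, $\Fr-1$ is surjective on the group of degree-zero divisor classes of $F\overline K$. Choose a class $x$ with $\Fr x-x=[P-P']$. Then $\Fr^ex-x=e[P-P']=0$. Over a finite field, the rational points of the Jacobian form the degree-zero divisor class group. So $x$ is the class of a degree-zero divisor $G$ of $FK$, and some $z\in FK$ has divisor
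\[
(z)=\Fr G-G+P'-P.
\]
The norm $z\Fr(z)\cdots\Fr^{e-1}(z)$ lies in $F$ and has the same divisor as $S$. Since the norm $K^*\to K_1^*$ is onto, we can scale $z$ so that its norm equals $S$.

Let $K\{\tau\}$ act on $FK$ by $\tau y=z\Fr(y)$. This action commutes with multiplication by $F$, and $\tau^e$ acts as multiplication by $S$. Let $M$ consist of $0$ and all $y\in FK$ for which $(y)+G$ is effective away from $P$. This is an $A$-module, and it is nonzero by Riemann--Roch. For $0\ne y\in M$, let $-\delta(y)$ be the coefficient of $P$ in $(y)+G$. That divisor has degree zero, so $\delta(y)\ge0$. From
\[
(\tau y)+G=\Fr\bigl((y)+G\bigr)+P'-P
\]
we get $\tau M\subseteq M$ and $\delta(\tau y)=\delta(y)+1$.

Choose a nonzero $y_0\in M$ with $\delta(y_0)$ minimal. As $P$ is rational, cancelling leading terms at $P$ shows that $y_0,\tau y_0,\tau^2y_0,\dots$ is a $K$-basis of $M$. Define $\phi_f$ by $fy_0=\phi_fy_0$. This map is $K_1$-linear and injective, and (a) holds. It is multiplicative because $f'fy_0=f'\phi_fy_0=\phi_f(f'y_0)=\phi_f\phi_{f'}y_0$.

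For (b), let $\phi_f=\psi\phi_{f'}$. Then $(f/f')y_0=\psi y_0\in M$. Since $f/f'$ commutes with $K\{\tau\}$, it maps $M$ into $M$. So $(f/f')^iy_0\in M$ for all $i\ge0$, and $f/f'$ has no pole outside $P$.
\end{proof}

\subsection{The curves and the codes}

We use the following theorem of Garcia and Stichtenoth~\cite{GS}. For a prime power $w$, let $F_1=\F_{w^2}(x_1)$ and $F_{i+1}=F_i(x_{i+1})$, where
\[
x_{i+1}^w+x_{i+1}=x_i^w/(x_i^{w-1}+1).
\]
Each step is Galois of degree $w$, and $F_i$ has full constant field $\F_{w^2}$ and genus less than $w^i$. In $F_i/F_1$, the pole of $x_1$ and the places $x_1=\alpha$ with $\alpha^{w-1}=-1$ are totally ramified. The $w^2-w$ places $x_1=\alpha\in\F_{w^2}$ with $\alpha^w+\alpha\ne0$ split completely.

\begin{proposition}[Embedding]\label{prop:embed}
Let $w\ge4$ and $e\ge1$ be powers of $q$, let $u\ge1$, and put $L=(w^{2u}-1)/(w^2-1)$. Let $N\ge3we-1$ and $1\le D<w^2$ be integers with
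\[
n\le Lew^2/2,\qquad LN+e(DL-1)<r.
\]
Let $K$ be the extension of $K_0=\F_{w^2}$ of degree $ue$. Then there are an $[n+1,r]$ MDS code $\cG$ over $K$, with coordinates $0,\dots,n$ and containing the all-one word, and a $K_0$-subspace $\cB\subseteq\cG$ such that:
\begin{enumerate}
\item[(a)] $\cB_0=K$, and $\dim_{K_0}\cB_j\le1$ for $j\ne0$;
\item[(b)] the $K$-span of $\cB$ has $K$-dimension at least $(D+1)^{u-1}(N+1-we)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the curves.}
The Galois group of each step of the tower is a $p$-group, where $p$ is the characteristic. So some $F_i$ has a subfield $F\supseteq F_1$ with $[F:F_1]=e$. The Hurwitz formula gives $\operatorname{genus}(F)-1<w^i/[F_i:F]=we$, so $F$ has genus at most $we$. Put $T=x_1-\alpha$ with $\alpha^{w-1}=-1$. Then $(T)=e(P'-P)$ for two rational places $P,P'$ of $F$. Moreover, $w^2-w$ values of $T$ in $K_0^*$ are each taken at $e$ rational places.

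Let $K_1=\F_{w^{2u}}$, so that $[K:K_1]=e$. Let $\widetilde F=FK_1(S)$ with $S^L=T$. Since $\gcd(L,e)=1$, both $P$ and $P'$ are totally ramified of index $L$ in $\widetilde F/FK_1$. Hence $\widetilde F$ has full constant field $K_1$, and $(S)=e(\widetilde P'-\widetilde P)$ for the rational places above $P'$ and $P$.

The map $\sigma\mapsto\sigma^L$ is the norm $K_1^*\to K_0^*$, and all its fibers have size $L$. By Kummer's theorem there is therefore a set $\Sigma\subseteq K_1^*$ of size $L(w^2-w)$ with the following property. For $\sigma\in\Sigma$, the function $S-\sigma$ has $e$ distinct rational zeros, and they lie above $e$ distinct rational places of $F$. Call the set of these zeros $Z_\sigma$. Apply Lemma~\ref{lem:drinfeld} to $\widetilde F$ and $S$ to obtain $\phi:A\to K\{\tau\}$.

\emph{Step 2: eigenvectors.}
For $\sigma\in\Sigma$, let $V_\sigma\subseteq\overline K$ be the kernel of $\phi_{S-\sigma}=\tau^e-\sigma$. It has dimension $1$ over $K$ and dimension $e$ over $K_1$. As $\tau^e-\sigma$ is central, $V_\sigma$ is stable under $K\{\tau\}$. In particular, it is a module over $A/(S-\sigma)\cong K_1^{Z_\sigma}$.

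This module is faithful. Indeed, suppose that $\phi_f$ kills $V_\sigma$, and write $\phi_f=\psi\phi_{S-\sigma}+\psi_1$ with $\deg\psi_1<e$. Then $\psi_1$ kills $V_\sigma$, so $\psi_1=0$, and Lemma~\ref{lem:drinfeld}(b) gives $f\in(S-\sigma)A$. A faithful module of dimension $e$ has one eigenline for each of the $e$ factors. So $V_\sigma$ has a $K_1$-basis $(\xi_R)_{R\in Z_\sigma}$ with
\begin{equation}\label{eq:eigen}
\phi_f(\xi_R)=f(R)\,\xi_R\qquad(f\in A).
\end{equation}
Different places give different characters of $A$. Hence all the $\xi_R$ with $R\in\bigcup_\sigma Z_\sigma$ are independent over $K_1$.

\emph{Step 3: the MDS code.}
Fix $\sigma_0\in\Sigma$. Since $e(|\Sigma|-1)\ge Lew^2/2\ge n$, we can choose distinct places $R_1,\dots,R_n$ in the sets $Z_\sigma$ with $\sigma\ne\sigma_0$. Put $\xi_0=\sum_{R\in Z_{\sigma_0}}\xi_R$ and $\xi_j=\xi_{R_j}$ for $j\ge1$. Define
\[
\cG=\Bigl\{\bigl(\psi(\xi_j)/\xi_j\bigr)_{j=0}^n:\ \psi\in K\{\tau\},\ \deg\psi<r\Bigr\}.
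\]
The entries lie in $K$, because $\psi(\xi_j)$ and $\xi_j$ lie in the same $K$-line $V_\sigma$. The $\xi_j$ are independent over $K_1$, so a nonzero $\psi$ kills at most $r-1$ of them. Thus $\cG$ is an $[n+1,r]$ MDS code. Taking $\psi=1$ gives the all-one word.

\emph{Step 4: the subcode.}
Let $\Theta$ be the $K_0$-space of polynomials $\theta\in K_1[X]$ with $\deg\theta\le DL$, $\theta(0)=0$ and $\theta(K_1)\subseteq K_0$. Put $Y=S-\sigma_0$, and let $\cL(NP)\subseteq F$ be the Riemann--Roch space. The functions
\[
f=a\,\theta(Y)/Y,\qquad a\in\cL(NP),\ \theta\in\Theta,
\]
lie in $A$ and have pole order at most $LN+e(DL-1)<r$. Let $\cB$ be the $K_0$-span of the words of $\cG$ given by these $\phi_f$.

By~\eqref{eq:eigen}, entry $j\ge1$ of such a word is $f(R_j)$, which lies in $K_0/Y(R_j)$. For entry $0$, take $\theta=\sum_{i<u}(\gamma X)^{w^{2i}}$ with $\gamma\in K_1$. The entry is then
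\[
\sum_{R\in Z_{\sigma_0}}\gamma\,a(R)\,\xi_R/\xi_0 .
\]
Since $N-e\ge2\operatorname{genus}(F)-1$, the vector $(a(R))_{R\in Z_{\sigma_0}}$ ranges over all of $K_0^e$. The elements $\xi_R/\xi_0$ form a $K_1$-basis of $K$. So $\cB_0=K$, and (a) holds.

For (b), let $j=\sum_{i<u}j_iw^{2i}$ with $j_{u-1}=1$ and all $0\le j_i\le D$. Let $j^{(i)}$ be the integer obtained by shifting these digits cyclically $i$ places upward. For $\gamma\in K_1$, the polynomial $\sum_{i<u}\gamma^{w^{2i}}X^{j^{(i)}}$ agrees with $x\mapsto\Tr_{K_1/K_0}(\gamma x^j)$ on $K_1$, so it lies in $\Theta$. Letting $\gamma$ run through a $K_0$-basis shows that $X^j$ lies in the $K_1$-span of $\Theta$. Hence the $K$-span of $\cB$ contains the word of $aY^{j-1}$ for every $a\in\cL(NP)$.

If $a$ has pole order $\nu$ at $P$, then $\phi_{aY^{j-1}}$ has degree $L\nu+e(j-1)$. At least $N+1-we$ values of $\nu$ occur. The $(D+1)^{u-1}$ values of $j$ differ by less than $w^{2u-2}\le L$, and $\gcd(e,L)=1$. So all these degrees are distinct, which proves (b).
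\end{proof}

\subsection{Choice of parameters}

\begin{corollary}[Codes at all scales]\label{cor:scales}
Let $b$ be even with $2\lambda+10\le b<s$. Put $w=q^{b/2}$ and $D=w^2q^{-\lambda-5}$, and let $E$ be the least power of $q$ with $Ew^2\ge2n$. Let $u^*$ be the largest $u$ with $w^{2u-2}\le E$. For $1\le u\le u^*$ put
\[
e_u=E/w^{2u-2},\qquad g_u=ue_u,\qquad\rho_1=r-wE,\qquad\rho_u=2D^ue_u\quad(u\ge2).
\]
For each such $u$ there is a pair $(\cG,\cB)$ as in Proposition~\ref{prop:embed} with $[K:\F_{q^b}]=g_u$, in which the $K$-span of $\cB$ has $K$-dimension at least $\rho_u$. In particular, a $(g_ub,\rho_ub,b)$-host exists. Moreover,
\begin{equation}\label{eq:scales}
r>\frac{Ew^2}{2q^{\lambda+1}}\ge8DE\ge8wE,\qquad g_ub\ge s,\qquad g_{u^*}b+s\le w^2s.
\end{equation}
\end{corollary}

\begin{proof}
We have $w^2<n$, so $E>1$ and $Ew^2<2qn\le2q^{\lambda+1}r$. This gives the first part of~\eqref{eq:scales}. For $e=e_u$ we have $E\le Le\le2E$, and hence $n\le Lew^2/2$. For $u=1$, apply the proposition with $N=r-1$ and with $1$ in place of $D$. For $u\ge2$, apply it with $N=3De-1$; here $LN+e(DL-1)<4DLe\le8DE<r$. Deleting coordinate $n$ gives the host.

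Next, $g_ub\ge ub+\log_qe_u=\log_q(Ew^2)\ge\log_qn$, so $g_ub\ge s$. Finally, $e_{u^*}\le w^2/2$ and $q^{u^*b}\le Ew^2<q^{s+2}$. So $g_{u^*}b\le w^2(s+1)/2\le w^2s-s$.
\end{proof}

\section{Repair Bandwidth for One Failure}\label{sec:single}

\subsection{A prescribed node}

\begin{theorem}[Local tradeoff]\label{thm:local}
For every prime power $q$ and all $1\le r<n\le q^\ell$,
\[
\max\Bigl\{1,\frac{\ell}{r},\log_q\frac nr\Bigr\}
\le\frac{\beta(n,n-r,\ell,\Fq,1,n-1)}{n-1}\le
\max\Bigl\{\frac{\ell}{r}+4,\;4\log_q\frac nr+17\Bigr\}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:lower} and $b_j\ge1$. For the upper bound, it suffices to find a host of width at most $\max\{\ell/r+3,4\lambda+12\}$ to which Lemma~\ref{lem:lift} applies. Note that $\ell\ge s$. If $r=1$, use an $(\ell,\ell,\ell)$-host. If $\ell<2s$, use Lemma~\ref{lem:rs}(b) with $m=\ell$.

Now let $r\ge2$ and $\ell\ge2s$. If $\ell\ge r$, let $b$ be the least even integer that is at least $\max\{\ell/r+1,4\lambda+12\}$. If $\ell<r$, let $b=2\lambda+10$. In both cases $b$ is an admissible width and $rb\ge\ell$.

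\emph{Case 1: $b\ge s$.}
Put $m=\min\{b,\ell-s\}\ge s$. Then $m+s\le\ell\le rm$, because $rb\ge\ell$ and $2(\ell-s)\ge\ell$. Use an $(m,rm,m)$-host.

\emph{Case 2: $b<s$ and $\ell\ge r$.}
Use Corollary~\ref{cor:scales} with $u=1$. Since $b\ge4\lambda+12\ge16$, we have $w=q^{b/4}q^{b/4}\ge q^{\lambda+3}b$. So~\eqref{eq:scales} gives $r>2bwE$. Therefore
\[
g_1b+s\le2Eb\le r\le\ell\le r(b-1)\le\rho_1b .
\]

\emph{Case 3: $b<s$ and $\ell<r$.}
Use Corollary~\ref{cor:scales}, in which now $D=w$. Suppose first that $g_ub+s\le\ell$ for some $u\le u^*$, and take the least such $u$. If $u=1$, then $\ell<r\le\rho_1b$. If $u\ge2$, then
\[
\ell<g_{u-1}b+s\le(g_{u-1}+g_u)b=\bigl((u-1)w^2+u\bigr)e_ub\le2w^ue_ub=\rho_ub .
\]
In either case the host with index $u$ applies.

If there is no such $u$, then $\ell<w^2s$ by~\eqref{eq:scales}. Put $b'=\min\{s,3\lambda+11\}$ and $\kappa=\min\{r,w^2\}$. Since $w^2=q^{2\lambda+10}$, inequality~\eqref{eq:sl} gives $\kappa q^{s-b'}\le r$. Lemma~\ref{lem:rs}(a) yields an $(s,\kappa s,b')$-host, and $2s\le\ell\le\kappa s$.
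\end{proof}

\begin{remark}
For $q=2$, any fixed rate in $(0,1)$ and any $\ell\ge\log_2n$, the theorem gives $\beta=\Theta(n+\ell)$.
\end{remark}

\subsection{All nodes}

A host contains many independent copies of its small-alphabet subcode, namely its scalar multiples. We now assign different copies to different groups of nodes. In this subsection, helpers are allowed to be idle.

\begin{definition}[Carrier]
An \emph{$(m,g,c,b)$-carrier} is an $(n,k,m)$ MDS array code together with $g$ subspaces of its dual, called \emph{channels}, whose sum is direct. Each channel has dimension $c$, and its projection to each node has dimension at most $b$.
\end{definition}

Interleaving $t$ copies of an $(m,g,c,b)$-carrier gives a $(tm,tg,c,b)$-carrier.

\begin{lemma}[Stacking]\label{lem:stack}
For $0\le i\le t$, let $\cC_i$ be an $(m_i,\bar g_i,c_i,b_i)$-carrier. Let $m_{t+1}\ge s$, and assume $m_{i+1}\le\bar g_ic_i$ for all $i\le t$. Suppose that a subspace $\cR\subseteq\cC_0^\perp$ meets the sum of the channels of $\cC_0$ trivially, and that it contains, for every node, a repair scheme with at most $b_0$ symbols per helper. Then there is an $(n,k,m_0+\dots+m_{t+1})$ MDS array code in which every node can be repaired with bandwidth at most
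\begin{equation}\label{eq:stack}
nb_0+n\sum_{i=0}^t\Bigl(2b_i+\frac{b_im_{i+1}}{c_i}+\frac{2m_{i+1}^2}{\bar g_ic_i}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\cC_{t+1}$ be a Reed--Solomon code with sub-packetization $m_{t+1}$. For $i\le t$, put $G_i=\lfloor\bar g_ic_i/m_{i+1}\rfloor\ge\bar g_ic_i/(2m_{i+1})$. Split the nodes into $G_i$ groups, possibly empty, of size at most $\lceil n/G_i\rceil$.

Choose a basis of $\cC_i^\perp$ that lists bases of the channels first, one channel after another. For $i=0$, let it also contain a basis of $\cR$. Cut the first $G_im_{i+1}$ entries of the syndrome of $x^{(i)}$ into consecutive blocks of length $m_{i+1}$, one for each group. Require the block of a group $J$ to equal $\sum_{j\in J}x_j^{(i+1)}$, and require all other syndrome entries to vanish. By piggybacking, this defines an MDS array code.

Let node $f$ fail. The checks in $\cR$ still hold, so $x_f^{(0)}$ is recovered with at most $nb_0$ symbols. Suppose that $x_f^{(i)}$ is known, and let $J$ be the group of $f$ in layer $i$. The block of $J$ meets at most $2+m_{i+1}/c_i$ channels. The syndrome on each channel can be computed from $x_f^{(i)}$ and $b_i$ symbols per helper. The other members of $J$, at most $n/G_i$ in number, send $x_j^{(i+1)}$ in full. This determines $x_f^{(i+1)}$. Adding the costs gives~\eqref{eq:stack}.
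\end{proof}

\begin{theorem}[Repair of all nodes]\label{thm:global}
There is an absolute constant $C$ with the following property. For every prime power $q$ and all $1\le r<n\le q^\ell$, there is an $(n,n-r,\ell)$ MDS array code over $\Fq$ in which every node has a linear repair scheme of bandwidth at most
\[
Cn\Bigl(\frac{\ell}{r}+\Bigl\lceil\log_q\frac nr\Bigr\rceil\log_2\log_2(4n)\Bigr).
\]
\end{theorem}

\begin{proof}
If $r<256$, download $k$ whole nodes of a Reed--Solomon code. If $\ell<2s$, use Lemma~\ref{lem:rs}(b). So assume $r\ge256$ and $\ell\ge2s$. We first find $b=O(\lambda)$ and $x_1\ge1$ with two properties.
\begin{enumerate}
\item[(i)] For every real $x\ge x_1$ there is a $(gb,g,\rho b,b)$-carrier with $x/2\le g\le x$, $gb\ge s$ and $\rho\ge\min\{r/2,\sqrt{rx}\}$.
\item[(ii)] There are $\cC_0$ and $\cR$ as in Lemma~\ref{lem:stack}, with $m_0=s$ and $b_0=O(b)$. Whenever $m_1\le2x_1b$, we have $m_1\le\bar g_0c_0$, and the summand $i=0$ of~\eqref{eq:stack} is $O(b)$.
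\end{enumerate}

\emph{Case 1: $s\le12\lambda+60$.}
Take $b=s$ and $x_1=1$. Let $\cC_0^\perp$ be a Reed--Solomon code of dimension $r$ over $\F_{q^s}$. Let $\cR$ consist of the constants, and let the only channel consist of the polynomials divisible by $X$. This is an $(s,1,(r-1)s,s)$-carrier, and it satisfies (ii). Interleaving $\lfloor x\rfloor$ copies gives (i).

\emph{Case 2: $s>12\lambda+60$.}
Take $b=4\lambda+20$ in Corollary~\ref{cor:scales}, so that $D=w^{3/2}$, and let $x_1=g_{u^*}$. For each $u$, delete coordinate $0$ of $\cG$, and let $\cB'$ be the $\F_{q^b}$-span of $\rho_u$ words of $\cB$ that are independent over $K$. As $\gamma$ runs through an $\F_{q^b}$-basis of $K$, the spaces $\gamma\cB'$ make $\cG^\perp$ a $(g_ub,g_u,\rho_ub,b)$-carrier.

Given $x\ge x_1$, take the least $u$ with $g_u\le x$ and interleave $\lfloor x/g_u\rfloor$ copies. If $u=1$, then $\rho_1\ge r/2$. If $u\ge2$, then $x<g_{u-1}=(u-1)w^2e_u$ and $r<Ew^2=w^{2u}e_u$, so
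\[
\sqrt{rx}\le\sqrt{u-1}\,w^{u+1}e_u\le2w^{3u/2}e_u=\rho_u .
\]
This proves (i).

For (ii), let $\cC_0^\perp$ be a Reed--Solomon code of dimension $r$ over $\F_{q^s}$. Put $b_0=3b<s$, and let $\psi$ be a subspace polynomial of degree $\Delta=q^{s-b_0}=q^s/w^6$. Let $\cR$ consist of the polynomials of degree less than $\Delta$. For each evaluation point $\alpha$, it contains the repair scheme $\{\psi(\gamma(X-\alpha))/(X-\alpha):\gamma\in\F_{q^s}\}$, which uses at most $b_0$ symbols per helper.

Let $\mathcal W$ consist of the polynomials $X^{\Delta-1}\psi(Xf(X))$ with $\deg f<w^4$. They are divisible by $X^\Delta$, and their degree is less than $(w^4+1)\Delta$, which is at most $r$ by~\eqref{eq:sl}. The space $\mathcal W$ has dimension $w^4s$, and each of its projections has dimension at most $b_0$. Let $c_0$ be the $\F_{q^s}$-dimension of its $\F_{q^s}$-span. Some $c_0$ coordinates determine the words of that span, so $c_0\ge w^4s/b_0\ge w^2s$.

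Choose $c_0$ words of $\mathcal W$ that are independent over $\F_{q^s}$, and let $\mathcal W'$ be their $\Fq$-span. As $\gamma$ runs through an $\Fq$-basis of $\F_{q^s}$, the spaces $\gamma\mathcal W'$ give $\bar g_0=s$ channels, whose sum meets $\cR$ trivially. If $m_1\le2x_1b$, then $m_1\le2w^2s$ by~\eqref{eq:scales}. Hence $m_1\le2c_0\le\bar g_0c_0$ and $m_1^2/(\bar g_0c_0)\le4b_0$. This proves (ii).

\emph{The stack.}
Put $x_{i+1}=\max\{2x_i,\,x_i^{3/4}r^{1/4}\}$. For $i\ge1$, let $\cC_i$ be the carrier that (i) gives for $x=x_i$, with parameters $(m_i,\bar g_i,\bar\rho_ib,b)$. Let $t\ge0$ be maximal with $m_0+\dots+m_t+s\le\ell$. Replace $m_{t+1}$ by $\ell-(m_0+\dots+m_t)$. The new value is at least $s$ and at most twice the old one. So $m_{i+1}\le2x_{i+1}b$ for all $i\le t$. For $1\le i\le t$, the inequalities $x_i\ge1$ and $r\ge256$ give
\[
m_{i+1}\le2x_ir^{1/4}b\le\tfrac12x_i\sqrt r\,b\le\bar g_i\bar\rho_ib .
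\]
Hence Lemma~\ref{lem:stack} applies. Its summand $i\ge1$ is at most
\[
2b+18b\,\frac{x_{i+1}^2}{x_i\bar\rho_i}
=2b+18b\,\frac{\max\{4x_i,\sqrt{rx_i}\}}{\bar\rho_i}
\le2b+18b\max\Bigl\{2,\frac{8x_i}{r}\Bigr\}.
\]
We have $r/x_{i+1}\le(r/x_i)^{3/4}$ and $x_{i+1}\ge2x_i$. So only $O(\log\log n)$ indices have $x_i\le r$, and they contribute $O(b\log\log n)$. The other indices contribute $O(\sum_{i\le t}bx_i/r)$, which is $O(\ell/r)$ because $bx_i\le2m_i$.
\end{proof}

\begin{remark}
Every repair scheme contacts at least $k$ helpers. By Lemma~\ref{lem:lower}, if $k\ge n/2$ and $n\le q^\ell$, then every node of every MDS array code needs bandwidth $\Omega(n(\ell/r+\lambda))$. In this range Theorem~\ref{thm:global} is optimal up to a factor $O(\log\log n)$, and up to a constant factor when $\ell/r\ge\lambda\log\log n$.
\end{remark}

\section{Several Failures}\label{sec:multi}

We return to general $h$ and $d$, with $r=h+d-k$.

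\subsection{Exact values}

\begin{theorem}[Exact local minimum]\label{thm:exact}
Let $h\le k<d\le n-h$, and put $b=\lceil h\ell/r\rceil$ and $a=\ell-b$. Assume that $n\le q^b$, and that $a=0$ or $n\le q^a$. Both conditions hold if $q\ge n$. Then
\[
\beta(n,k,\ell,\Fq,h,d)=\max\{d,\ h\ell+(d-r)b\}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:lower} and $b_j\ge1$. Note that $h\ell+(d-r)b=kb+ha$ and $ha\le(d-k)b$.

Take a word $x$ of an $(n,k,b)$ MDS array code and a word $y$ of an $(n,k,a)$ MDS array code, and store $(x_j,y_j)$ on node $j$. Choose a set $J$ of $\min\{ha,d-k\}$ helpers. Add the $ha$ symbols of $y_{\cH}$ to $ha$ distinct symbols of $x$ stored in $J$, using every node of $J$. The resulting code is MDS. The other helpers form a set $I$ of size $\max\{d-ha,k\}$. The failed nodes are determined by $x$ and the $ha$ modified symbols.

Suppose that $d\le kb+ha$, so that $k\le|I|\le kb$. View the symbols of $x$ as linear forms. Any $i$ nodes of $I$ store forms of rank $b\min\{i,k\}\ge i$. By Rado's theorem on independent transversals~\cite{Rado}, we can pick independent forms, one from each node of $I$. Extend them to a basis of $kb$ forms stored in $I$, and download these and the modified symbols. The total $kb+ha$ equals the bound of Lemma~\ref{lem:lower}. So each $b_j$ equals the number of symbols downloaded from node $j$, and is positive.

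Suppose that $d>kb+ha$. Then $h\ell<r$, so $b=1$ and $|I|>k$. Download the first symbol of every helper. Any decoding identity uses all nodes of $J$, since the symbols of $y_{\cH}$ are independent of one another and of $x$. Add to one row of the identity a uniformly random parity check on $x$ supported on $I$. Each coefficient on $I$ becomes uniform in $\Fq$. As $|I|<q$, some choice makes them all nonzero, and then every $b_j$ equals $1$.
\end{proof}

\begin{remark}
The second numerical example of~\cite{ZLH} has $h=1$, $r=4$, $\ell=2$ and $q=256$. For $n\le256$ the theorem gives $\beta=d$. In this range, no local lower bound can narrow the gap to the constructions considered there.
\end{remark}

\subsection{A lower bound beyond the linear program}

For alphabet sizes $Q_1,\dots,Q_d$ and a distance $\omega$, Delsarte's program maximizes $\sum_{T\subseteq[d]}E_T$ subject to $E_\emptyset=1$, $E_T=0$ for $0<|T|<\omega$, $E_T\ge0$, and
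\[
\sum_TE_T(-1)^{|S\cap T|}\prod_{j\in S\setminus T}(Q_j-1)\ge0\qquad(S\subseteq[d]).
\]
Its value is at least the size of any code, linear or not, with these alphabets and minimum distance at least $\omega$~\cite{Del}. For $d\ge r$, the bound $\bLP$ of~\cite{ZLH} is the least $\sum_jb_j$ over integers $1\le b_j\le\ell$ that pass two tests:
\begin{enumerate}
\item for sizes $q^{b_j}$ and distance $d-r+1$, the value is at least $q^{h\ell}$;
\item for sizes $q^{\ell-b_j}$ and distance $r+1$, the value is at least $q^{-(r-h)\ell}\prod_jq^{\ell-b_j}$.
\end{enumerate}

We use the following form of the cap set theorem~\cite[Theorem~A]{BCC}. Let $W$ be a finite vector space of characteristic $p$. If $(x_i,y_i,z_i)_{i\in I}$ are triples in $W$ such that $x_i+y_j+z_l=0$ exactly when $i=j=l$, then $|I|\le3|W|^{1-\eta}$, where $\eta=0.028/p$.

\begin{theorem}[Two failures and three parities]\label{thm:gap}
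Let $\Fq$ have characteristic $p$, and let $\eta=0.028/p$. For all $d\ge3$ and $\ell\ge1$,
\[
\beta(d+2,d-1,\ell,\Fq,2,d)\ge d(\ell-1)-3\ell q^{(1-\eta)\ell}.
\]
Fix $q$ and let $d=\lceil q^{(1-\eta/2)\ell}\rceil$ with $\ell\to\infty$. Then the right side is $d(\ell-1-o(1))$, whereas $\bLP\le(1-c_q)d\ell$ for some constant $c_q>0$ and all large $\ell$.
\end{theorem}

\begin{proof}
Let $H_j\in\Fq^{3\ell\times\ell}$ be the blocks of a parity-check matrix. The column spaces of any three blocks are independent. A repair scheme is given by a matrix $M\in\Fq^{2\ell\times3\ell}$ of full row rank, with $b_j=\operatorname{rank}(MH_j)$. The space $W=\ker M$ has dimension $\ell$ and meets the column space of $H_j$ in dimension $\ell-b_j$.

Whenever $b_j\le\ell-2$, choose three nonzero vectors $x_j,y_j,z_j$ with sum zero in this intersection. If $i,j,l$ are not all equal, one of them occurs exactly once, and independence gives $x_i+y_j+z_l\ne0$. So at most $3q^{(1-\eta)\ell}$ helpers have $b_j\le\ell-2$. This proves the lower bound.

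To bound $\bLP$, fix an integer $t\ge3$ with $(1-\eta/2)t/(t-2)\le1-\eta/4$. Put $a=\lfloor\eta\ell/(8(t+1))\rfloor$ and $Q=q^a$. We show that the constant profile $b_j=\ell-a$ passes both tests for large $\ell$. For the first test, use a $[d,3]$ Reed--Solomon code over $\F_{q^{\ell-a}}$.

For the second test we use Behrend's sphere argument~\cite{Beh}. Let $N=\lceil(td)^{1/(t-2)}\rceil$. Squared norms on $\{1,\dots,N\}^t$ take at most $tN^2$ values, so some sphere contains $d$ distinct points $v_1,\dots,v_d$ of this grid. Sort the words $x\in\{0,\dots,Q-1\}^d$ into classes by
\[
\sum_jx_j\bmod3Q\qquad\text{and}\qquad\sum_jx_jv_j\bmod3QN .
\]
Suppose that two distinct words of one class have a difference $\delta$ with at most three nonzero entries. The sums $\sum_j\delta_j$ and $\sum_j\delta_jv_j$ have entries smaller than the moduli in absolute value, so both vanish over the integers. This is impossible, since three distinct points of a sphere are affinely independent. Each class therefore has minimum distance at least $4$.

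The number of classes is at most $(3Q)^{t+1}N^t=O(q^{(1-\eta/8)\ell})$, which is below $q^\ell$ for large $\ell$. The largest class then has at least $Q^d/q^\ell$ words, as the second test requires. Hence $\bLP\le d(\ell-a)$.
\end{proof}

These lengths satisfy $d+2\le q^\ell$ for large $\ell$, so MDS array codes with these parameters exist.

\section{Conclusion}\label{sec:conclusion}

For one failure, $n-1$ helpers and $n\le q^\ell$, the cut-set bound and the Guruswami--Wootters bound, together with one symbol per helper, determine the local minimum of linear repair up to a constant factor. In that range, repairing all nodes with a single code costs at most a further factor $O(\log\log n)$.

We do not know whether this last factor is necessary. We also do not know the best coefficient of $\log_q(n/r)$ in Theorem~\ref{thm:local}. For several failures over small fields, the local minimum remains open in general, and Theorem~\ref{thm:gap} shows that Delsarte's inequalities for the two auxiliary codes do not determine it asymptotically.

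\begin{thebibliography}{99}\small

\bibitem{AG} O.~Alrabiah and V.~Guruswami. An exponential lower bound on the sub-packetization of MSR codes. In \emph{Proc. STOC}, 2019.

\bibitem{BDM} L.~Bastioni, M.~O. Darwish, and G.~Micheli. Optimal rank-metric codes with rank-locality from Drinfeld modules. \emph{SIAM J. Appl. Algebra Geom.}, 10, 2026.

\bibitem{Beh} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32, 1946.

\bibitem{BBDST} A.~Berman, S.~Buzaglo, A.~Dor, Y.~Shany, and I.~Tamo. Repairing Reed--Solomon codes evaluated on subspaces. \emph{IEEE Trans. Inf. Theory}, 68, 2022.

\bibitem{BCC} J.~Blasiak, T.~Church, H.~Cohn, J.~A. Grochow, E.~Naslund, W.~F. Sawin, and C.~Umans. On cap sets and the group-theoretic approach to matrix multiplication. \emph{Discrete Analysis}, 2017.

\bibitem{DM} H.~Dau and O.~Milenkovic. Optimal repair schemes for some families of full-length Reed--Solomon codes. In \emph{Proc. ISIT}, 2017.

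\bibitem{Del} P.~Delsarte. An algebraic approach to the association schemes of coding theory. \emph{Philips Res. Rep. Suppl.}, 10, 1973.

\bibitem{DGW} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran. Network coding for distributed storage systems. \emph{IEEE Trans. Inf. Theory}, 56, 2010.

\bibitem{Dri} V.~G. Drinfeld. Commutative subrings of certain noncommutative rings. \emph{Funct. Anal. Appl.}, 11, 1977.

\bibitem{GS} A.~Garcia and H.~Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J. Number Theory}, 61, 1996.

\bibitem{GMP} A.~Giannoni, G.~Micheli, and M.~Papikian. A general construction of codes from Drinfeld modules. arXiv:2609.01484, 2026.

\bibitem{Goss} D.~Goss. \emph{Basic Structures of Function Field Arithmetic}. Springer, 1996.

\bibitem{GW} V.~Guruswami and M.~Wootters. Repairing Reed--Solomon codes. \emph{IEEE Trans. Inf. Theory}, 63, 2017.

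\bibitem{JLX} L.~Jin, Y.~Luo, and C.~Xing. Repairing algebraic geometry codes. \emph{IEEE Trans. Inf. Theory}, 64, 2018.

\bibitem{Kurz} J.~Kurz. Exact bit-level trace-repair bandwidth on a Baer subline, with applications to maximally recoverable grid codes. arXiv:2612.41165.

\bibitem{Lang} S.~Lang. Algebraic groups over finite fields. \emph{Amer. J. Math.}, 78, 1956.

\bibitem{LW} H.~Liu and H.~Wu. Linear exact repair in MDS array codes: a general lower bound and its attainability. arXiv:2604.04519, 2026.

\bibitem{MP} U.~Mart\'{\i}nez-Pe\~nas. Skew and linearized Reed--Solomon codes and maximum sum rank distance codes over any division ring. \emph{J. Algebra}, 504, 2018.

\bibitem{Rado} R.~Rado. A theorem on independence relations. \emph{Quart. J. Math.}, 13, 1942.

\bibitem{RBS} V.~Ramkumar, S.~B. Balaji, B.~Sasidharan, M.~Vajha, M.~N. Krishnan, and P.~V. Kumar. Codes for distributed storage. \emph{Found. Trends Commun. Inf. Theory}, 19, 2022.

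\bibitem{RSR} K.~V. Rashmi, N.~B. Shah, and K.~Ramchandran. A piggybacking design framework for read- and download-efficient distributed storage codes. \emph{IEEE Trans. Inf. Theory}, 63, 2017.

\bibitem{RTGE} A.~S. Rawat, I.~Tamo, V.~Guruswami, and K.~Efremenko. MDS code constructions with small sub-packetization and near-optimal repair bandwidth. \emph{IEEE Trans. Inf. Theory}, 64, 2018.

\bibitem{Sti} H.~Stichtenoth. \emph{Algebraic Function Fields and Codes}. Second edition, Springer, 2009.

\bibitem{Wu} H.~Wu. The incidence-multiplicity bound for linear exact repair in MDS array codes. arXiv:2604.05692, 2026.

\bibitem{Wu2} H.~Wu. Optimal repair bandwidth and repair I/O of $(n,n-2,2)$ MDS array codes. arXiv:2605.10508, 2026.

\bibitem{ZLH0} Z.~Zhang, G.~Li, and S.~Hu. Optimal repair of $(k+2,k,2)$ MDS array codes. arXiv:2509.21036, 2025.

\bibitem{ZLH} Z.~Zhang, G.~Li, and S.~Hu. From linear exact repair to mixed-alphabet codes: the bandwidth-subpacketization tradeoff of MDS array codes. arXiv:2610.29144, 2026.

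\end{thebibliography}

\end{document}
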